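\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{A Short Proof of Depth Separation\\ for Hierarchical Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mossel showed that data generated on a tree can be easy to label and yet impossible to label for an algorithm that sees only low-order statistics of the labeled examples. His proof rests on several substantial theorems about reconstruction on trees.

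We prove this separation from scratch, using only the Cauchy--Schwarz, Hoeffding and Pinsker inequalities and basic properties of entropy. The lower bound comes from the fact that a sum of many independent terms which has small entropy barely notices a change in a typical term. It is explicit and stronger than the original bound. The algorithm is analyzed by a two-variable AND/OR recursion.

The original positive result was also claimed for a model with interacting features. We show that this clause is false.
\end{abstract}

\section{Introduction}
We take for granted the motivation for studying deep learning through hierarchical generative models, and refer to Mossel~\cite{Mos16} for it. In that paper, words evolve down a hidden $d$-ary tree, each letter surviving each edge with probability $\lam$. The learner receives the words at the leaves, some of them labeled, and has to label the others. The main result is a separation that holds when $d\lam^2<1<d\lam$ and the alphabet is large:
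\begin{itemize}
\item An efficient algorithm recovers the tree and the labels from words of logarithmic length.
\item \emph{Shallow} algorithms, which see only histograms of the labeled words, do little better than guessing. The same holds for \emph{local} algorithms, which see one unlabeled word at a time.
\end{itemize}

Most of the work in~\cite{Mos16} is done by earlier theorems. The bound for shallow algorithms combines the robust reconstruction theorem of Janson and Mossel~\cite{JM04} with the census theorem of Mossel and Peres~\cite{MP03}, which in turn uses the Kesten--Stigum central limit theorem~\cite{KS66}. The algorithm needs a noise-tolerant form of the large-alphabet reconstruction theorem of~\cite{Mos01}.

Our proof uses none of these. They are replaced by Lemmas~\ref{lem:root} and~\ref{lem:sum}, each proved in under a page. The new argument also gives more:
\begin{itemize}
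\item The bound for shallow algorithms has an explicit exponent that does not depend on the order of the statistics. Its error term does not grow with the number of labels.
\item Histograms of overlapping sets of features are controlled jointly. In~\cite{Mos16} they are treated one at a time, which does not by itself control their joint law.
\end{itemize}

One statement of~\cite{Mos16} has to be given up. The positive result is stated there for three models, called IIDM, VRM and FIM. We prove it for the first two, in the whole stated range of parameters. For FIM it is false under each of its two alternative hypotheses (Proposition~\ref{prop:fim}). The lower bounds hold for all three models.

\subsection{Related Work}
Building a phylogeny upward while estimating ancestral words goes back to~\cite{Mos04}. The algorithm closest to ours is that of Mossel, Roch and Sly~\cite{MRS11}. They estimate each ancestor directly from the leaves and exploit the symmetry of the error, and we follow them in both respects. They allow unequal edge lengths, use quartet tests, and quote the diluted-tree estimates of~\cite{Mos01}. Our AND/OR formula is a stripped-down version of those diluted trees, analyzed in the manner of Valiant's amplification~\cite{Val84}. The second moment computation for $d\lam^2>1$ is classical~\cite{KS66,MP03}. Aligning alphabets by optimizing over permutations is taken from~\cite{Mos16}, and our bound for local algorithms condenses the argument given there.

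That small entropy forces near invariance under shifts is a familiar principle for random walks; see Kaimanovich and Vershik~\cite{KV83}, and the quantitative version of Benjamini, Duminil-Copin, Kozma and Yadin~\cite{BDKY15}. We have not seen it applied to counts on trees. The counterexample uses the comparison of noise with erasure, as developed by Polyanskiy and Wu~\cite{PW17} and Samorodnitsky~\cite{Sam16}.

Later work studies low-degree polynomials on trees~\cite{KM22} and learning in other hierarchical models~\cite{RDKL26,GKMSS26}. We know of no later proof of the theorems of~\cite{Mos16}.

\section{Hierarchical Generative Models}
The definitions in this section and the next are those of~\cite{Mos16}.

\subsection{The tree, representations and labels}
Fix integers $d,q\ge2$ and $\lam\in(0,1)$. Let $T$ be the $d$-ary tree of height $h$, with root $v_0$ and a set $L_T$ of $n=d^h$ leaves. Depth is measured from the root and height from the leaves. Each node $v$ carries a word $R(v)\in[q]^k$, its \emph{representation}. The word $R(v_0)$ is arbitrary; if it is random, we condition on it. Each \emph{label} is attached to one node and to all descendants of that node.

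\subsection{The inference problem}
The learner knows $d,q,\lam$ and receives the leaf words as an unordered collection. The words of a set $S\subset L_T$ come with their labels. The task is to find the labels of the remaining words.

\subsection{Generative Models}
Let $\N$ be the channel that copies a letter with probability $\lam$ and otherwise outputs a fresh uniform letter. To generate the word of a child $v$ along an edge $e$, first apply $\N$ independently to each letter of the parent's word. Call the result $y$.
\begin{itemize}
\item In the \emph{i.i.d.\ model} (IIDM), $R(v)=y$.
\item In the \emph{varying representation model} (VRM), $R(v)_i=\sigma_e(y_i)$, where $\sigma_e$ is an unknown permutation of $[q]$.
\item In the \emph{feature interaction model} (FIM), if $v$ has depth $j$ then
\[
(R(v)_{2i},R(v)_{2i+1})=\sigma_e\big(y_{\Sigma_j(2i)},y_{\Sigma_j(2i+1)}\big).
\]
Here $\sigma_e$ is an unknown permutation of $[q]^2$. The rewiring $\Sigma_j$ is a known permutation of the positions with $\{\Sigma_j(2i),\Sigma_j(2i+1)\}\ne\{2i,2i+1\}$ for all $i$.
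\end{itemize}

\section{Shallow and Local Learning}
Both kinds of algorithm below may be randomized and may use unlimited time.

\begin{definition}
Let $A=(A_1,\dots,A_m)$ be sets of positions, each of size at most $s$. The \emph{$A$-histogram} of a collection of words records, for each $j$ and each $x\in[q]^{A_j}$, how many of the words equal $x$ on $A_j$. An \emph{$s$-shallow} algorithm based on $A$ sees all unlabeled words and, for each label, the $A$-histogram of the words of $S$ with that label.
\end{definition}

\begin{definition}
A \emph{local} algorithm labels a leaf $w\notin S$ using only $R(w)$ and the labeled data.
\end{definition}

\section{Main Results}
\subsection{Main parameters}
The degree $d$ is fixed throughout, and all constants may depend on it. A label is \emph{well represented} if its top node has two edge-disjoint descending paths to $S$. In that case the top node is the last common ancestor of the leaves of $S$ with this label. So the tree determines which leaves carry the label.

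\subsection{The power of deep learning}
The following is Theorem~4.3 of~\cite{Mos16} for IIDM and VRM.

\begin{theorem}\label{thm:deep}
Suppose that $d\lam^2>1$, or that $d\lam>1+\eps$ and $q\ge q(\eps)$, where $\eps>0$. There are a constant $C=C(\lam,q)$ and a polynomial time algorithm with the following property. In IIDM and in every VRM with $k\ge C\log n$, with probability at least $1-1/n$, the algorithm recovers $T$ and all leaves of every well represented label.
\end{theorem}

The next statement shows that FIM cannot be added to this list.

\begin{proposition}\label{prop:fim}
Let $d=10^4$. Suppose that either
\begin{itemize}
\item[(a)] $q$ is any odd prime and $d\lam=1.6$, or
\item[(b)] $q=3$ and $\lam=0.0101$, so that $d\lam^2>1$.
\end{itemize}
There is a FIM, with the same known maps on all edges, in which no algorithm achieves either conclusion of Theorem~\ref{thm:deep} with probability above $1/d+o(1)$. This holds for all $k\le n^{0.01}$ divisible by $4$.
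\end{proposition}

\subsection{The weakness of shallow and local learning}
\begin{definition}
For $h_0<h_1<h$, the random instance $I(h_0,h_1)$ is built as follows. Assign $M=d^{h_0}$ labels to the nodes of depth $h_0$ by a uniform bijection. Below each such node choose at random two nodes of depth $h_1$ that descend from different children of it. The set $S$ consists of all leaves below the chosen nodes.
\end{definition}

Every label of this instance is well represented. We assume $S\ne L_T$. An algorithm \emph{succeeds} if it correctly labels a uniformly chosen leaf outside $S$. Guessing succeeds with probability $d^{-h_0}$.

As in~\cite{Mos16}, a lower bound for VRM or FIM refers to the worst case over the maps $\sigma_e$. With identity maps both models reduce to IIDM, up to a fixed reordering of the positions, so it is enough to treat IIDM.

\begin{theorem}\label{thm:local}
Let $t=h-h_1$. In each of the three models, a local algorithm succeeds on $I(h_0,h_1)$ with probability at most
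\[
d^{-h_0}(1+q\lam^t)^k .
\]
\end{theorem}

Expanding the power for $kq\lam^t=O(1)$, as is done in~\cite{Mos16}, gives the bound $d^{-h_0}(1+O(kq\lam^t))$ of Theorem~4.5 there.

\begin{theorem}\label{thm:shallow}
Let $t=h-h_1$. In each of the three models, an $s$-shallow algorithm based on $(A_1,\dots,A_m)$ succeeds on $I(h_0,h_1)$ with probability at most $d^{-h_0}+4\tau$, where
\[
\tau=\frac{ms}{1-\lam}\sqrt{q^{s+1}(d\lam^2)^t\ln(d^t+1)} .
\]
\end{theorem}

If $d\lam^2<1$, the bound is at most $d^{-h_0}+Cme^{-ct}$ for any $c<\frac12\ln\frac1{d\lam^2}$ and some $C=C(c,\lam,q,s)$. This is Theorem~4.6 of~\cite{Mos16}, with a factor $d^{h_0}$ removed from the error term.

\section{Proof Ideas}
Consider one position in a tree with $N=d^t$ leaves. Changing the root letter changes about $\lam^tN$ leaves. A constant fraction of the leaves draw a fresh letter on their last edge, and these letters are independent. A histogram has entropy $O(\log N)$, so it holds only $O(\log N/N)$ information about a typical fresh letter. Changing one leaf therefore costs about $\sqrt{\log N/N}$ in total variation. The triangle inequality gives a total cost of $\lam^t\sqrt{N\log N}$, which tends to zero when $d\lam^2<1$.

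For the algorithm we need the leaves to retain some information about the root. Suppose we test for a letter $a$ by a formula on the tree. When $d\lam>1$, OR gates raise the rate of true positives to a constant, but they also multiply the rate of false positives. An occasional AND gate squares the latter, which keeps it small if $q$ is large. Given this information, siblings are recognized as the nodes whose posteriors agree best.

\section{Discussion}
To obtain the separation, take $d\lam^2<1<d\lam$, a large $q$, $k=\lceil C\log n\rceil$ and the instance $I(1,3)$. Theorem~\ref{thm:deep} labels every leaf, while local and shallow algorithms succeed with probability at most $1/d+o(1)$. Since $\tau$ is explicit, this remains true for an algorithm that uses all histograms of order $s=o(\log n/\log\log n)$.

The obstruction in FIM is that undoing $\sigma_e$ may require both letters of a pair. This acts as an AND gate on every level, and the signal has no time to recover. The argument in~\cite{Mos16} does not account for this loss.

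\begin{problem}
For which $(d,\lam,q)$ can the tree be recovered from words of logarithmic length in every FIM?
\end{problem}

\section{The power of deep learning: proofs}
We write $\TV(X,Y)$ for the total variation distance between the laws of $X$ and $Y$. Entropy is measured in nats.

\subsection{Ancestral reconstruction}
Take IIDM with $k=1$ on a tree of height $t$, and write $X_v$ for the letter at $v$. Let $\mu_a$ be the law of the leaves when the root letter is $a$, and let $\E_a$ be the corresponding expectation. For a leaf configuration $y$, the posterior under a uniform prior is $f(a)=\mu_a(y)/\sum_c\mu_c(y)$. By symmetry there is a number $\theta_t$ with
\begin{equation}\label{eq:theta}
\E_a f(b)=\theta_t\mathbf 1_{a=b}+(1-\theta_t)/q .
\end{equation}

\begin{lemma}\label{lem:root}
Under either hypothesis of Theorem~\ref{thm:deep}, $\theta:=\inf_t\theta_t>0$.
\end{lemma}

\begin{proof}
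Fix $a\ne b$. For any function $Y$ of the leaves, Cauchy--Schwarz gives
\begin{equation}\label{eq:test}
2\theta_t=(\E_a-\E_b)[f(a)-f(b)]
=\sum_y\frac{(\mu_a(y)-\mu_b(y))^2}{\sum_c\mu_c(y)}
\ge\frac{(\E_aY-\E_bY)^2}{\sum_c\E_cY^2}.
\end{equation}
We may also use a function $Y$ of the leaves of a taller tree. Indeed, its conditional expectation given depth $t$ has the same means and no larger second moments. So it suffices to find, for arbitrarily large heights, a statistic with bounded second moments and with $\E_aY-\E_bY$ bounded away from zero.

\emph{The case $d\lam^2>1$.} Let $\psi=\mathbf 1_a-\mathbf 1_b$ and $Y=(d\lam)^{-t}\sum_v\psi(X_v)$, summed over the leaves. Each edge multiplies the conditional mean of $\psi$ by $\lam$, so $\E_aY-\E_bY=2$. At most $d^{2t-j}$ ordered pairs of leaves have their last common ancestor at depth $j$, and for these $\E_c[\psi(X_u)\psi(X_v)]\le\lam^{2(t-j)}$. Hence $\E_cY^2\le\sum_{j\ge0}(d\lam^2)^{-j}<\infty$.

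\emph{The case $d\lam>1+\eps$.} Mark the leaves with letter $a$ and proceed upward. On an OR level, mark a node if some child is marked. On an AND level, mark it if its first two children are marked. On a given level put
\[
\alpha=P[v\text{ marked}\mid X_v=a],\qquad
\gamma=1/q+P[v\text{ marked}\mid X_v=b].
\]
The children of a node with letter $a$ are marked independently, each with probability at least $\lam\alpha$. The children of a node with letter $b$ are marked independently, each with probability at most $\gamma$. So the values on the next level satisfy
\begin{align*}
\text{AND:}&\quad \alpha'\ge(\alpha/d)^2, &&\gamma'\le\gamma^2+1/q,\\
\text{OR:}&\quad \alpha'\ge\Phi(\alpha):=1-e^{-(1+\eps)\alpha}, &&\gamma'\le(d+1)\gamma .
\end{align*}
The map $\Phi$ is increasing, concave and bounded, with $\Phi(0)=0$ and $\Phi'(0)>1$. Its iterates from any positive point therefore converge to its positive fixed point, which we call $2p$. Choose $r$ so that $r$ iterations take $(p/d)^2$ above $p$.

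Repeat a cycle of one AND level followed by $r$ OR levels. At the leaves, $\alpha\ge p$ and $\gamma\le q^{-1/2}$. A cycle preserves the first inequality by the choice of $r$. It preserves the second as soon as $2(d+1)^r/q\le q^{-1/2}$. Let $Y$ indicate that the root is marked after a whole number of cycles. For $q\ge q(\eps)$ we get $\E_aY-\E_bY\ge p-q^{-1/2}\ge p/2$.
\end{proof}

\subsection{IIDM and VRM}
\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Let $X(v)$ be the word obtained from $R(v)$ by undoing the permutations on the path from $v_0$ to $v$. Then $X$ follows IIDM. Let $f_v^i$ be the posterior $f$ computed from position $i$ of $X$ at the leaves below $v$. For distinct nodes $u,v$ of the same height $t\le h-2$ and a permutation $\pi$ of $[q]$, define the score
\[
\rho(u,v,\pi)=\frac1k\sum_{i}\sum_{a}f_u^i(a)f_v^i(\pi a).
\]
It is an average of $k$ independent terms in $[0,1]$.

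Let $w$ be the last common ancestor of $u$ and $v$, and let $t+j$ be its height. Given $X(w)_i$, the vectors $f_u^i$ and $f_v^i$ are independent. Their means are given by~\eqref{eq:theta} with $\theta_t\lam^j$ in place of $\theta_t$. So the $i$th term has mean
\[
\frac1q+\theta_t^2\lam^{2j}\Big(P[\pi\text{ fixes }X(w)_i]-\frac1q\Big).
\]
This is largest when $j=1$ and $\pi=\mathrm{id}$. In every other case it is smaller by at least $\kappa=\theta^2\lam^2(1-\lam)/q$. For $j\ge2$ this is immediate. For $j=1$ it holds because $w\ne v_0$, so $X(w)_i$ takes each value with probability at least $(1-\lam)/q$.

By Hoeffding's inequality, all scores differ from their means by less than $\kappa/2$, except with probability $4n^2q!\,e^{-k\kappa^2/2}$. This is at most $1/n$ for large $C$. Outside this event:
\begin{quote}
$(*)$ For every $u$, the $d-1$ pairs $(v,\pi)$ with the highest scores are the siblings of $u$, each paired with the identity.
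\end{quote}

Assume $(*)$. The algorithm works upward. At height $t$ it knows the subtree below each node $u$ of that height. At the leaves of that subtree it holds the words $X$ with one unknown permutation $g_u$ applied to all their letters. For $t=0$ this is the input.

From these words it computes posteriors, by the usual recursion on a tree, and then scores. The number it obtains for $(u,v,\pi)$ is $\rho(u,v,g_v^{-1}\pi g_u)$. By $(*)$, the $d-1$ best pairs for $u$ reveal each sibling $v$ together with $\pi=g_vg_u^{-1}$. In each family of siblings the algorithm picks one $u$ and applies the corresponding $\pi^{-1}$ below each sibling $v$. All leaves below the parent now carry the same permutation $g_u$, which completes the step. At height $h-1$ the remaining $d$ nodes are joined to the root.

This takes $O(n^2k)$ arithmetic operations. The well represented labels are then read off the tree.
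\end{proof}

\subsection{FIM}
Nothing else in the paper depends on this subsection. For channels $Q,Q'$ with the same input alphabet, write $Q\preceq Q'$ if $I(U;Q(X))\le I(U;Q'(X))$ for every joint law of $(U,X)$. This order is clearly preserved when both channels are preceded by a common channel. We use two facts from~\cite[Section~6]{PW17}:
\begin{itemize}
\item If $Q_1\preceq Q_1'$ and $Q_2\preceq Q_2'$, then $Q_1\otimes Q_2\preceq Q_1'\otimes Q_2'$.
\item Suppose $\KL(\mu Q\|\nu Q)\le\eta\KL(\mu\|\nu)$ for all $\mu,\nu$. Then $Q\preceq Q'$, where $Q'$ reveals its input with probability $\eta$ and erases it otherwise.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:fim}]
Identify $[q]$ with $\F_q$ and cut the positions into blocks of four. Let the rewiring swap the two middle positions of each block, and let $\sigma_e(x,y)=(x+y,x-y)$. The blocks evolve independently. Each edge applies noise and then the invertible map
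\[
G(x_0,x_1,x_2,x_3)=(x_0+x_2,\ x_0-x_2,\ x_1+x_3,\ x_1-x_3).
\]
Every row of $G^{-1}$ has exactly two nonzero entries.

\emph{Reduction to erasures.} The second fact applies to $\N$ with $\eta=1.6/d$. In case (a) this follows from convexity of $\KL$, since $\eta=\lam$. In case (b), all output probabilities are at least $(1-\lam)/q$, so Taylor's theorem gives
\[
\KL(\mu\N\|\nu\N)\le\frac{q\lam^2}{2(1-\lam)}\|\mu-\nu\|_2^2\le\eta\|\mu-\nu\|_2^2 .
\]
Moreover $\|\mu-\nu\|_2^2\le2\TV(\mu,\nu)^2\le\KL(\mu\|\nu)$ by Pinsker's inequality.

Define random spaces $\Lambda_t$ of linear forms on $\F_q^4$. Let $\Lambda_0$ contain all forms, and let
\[
\Lambda_{t+1}=\sum_{j=1}^d\big\{\xi\circ G:\ \xi\in\Lambda_t^{(j)},\ \xi\circ G\text{ is supported in }J_j\big\}.
\]
Here the $\Lambda_t^{(j)}$ are copies of $\Lambda_t$, each $J_j$ contains each of the four coordinates with probability $\eta$, and all choices are independent. Let $Q_t$ be the channel from a block $x$ at height $t$ to the corresponding blocks at the leaves. Let $Q'_t$ reveal $\Lambda_t$ and the values of its forms at $x$. We claim that $Q_t\preceq Q'_t$.

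This is clear for $t=0$. For the inductive step consider one child, replace $Q_t$ by $Q'_t$, and condition on $\Lambda_t$. We then observe the forms of $\Lambda_t\circ G$ at $x+z$, where $z$ is the additive noise of the edge. This is equivalent to observing $x+c+z$, with $c$ uniform in the common kernel of these forms. That is the output of $\N^{\otimes4}$ on the input $x+c$, so it is dominated by observing $J$ and $(x+c)_J$. The latter is equivalent to observing $J$ and the values at $x$ of the forms of $\Lambda_t\circ G$ supported in $J$. Taking the product over the children proves the claim.

\emph{The spaces die out.} Let $\alpha_t=P[\Lambda_t\ne0]$. Let $\beta_t$ be the maximum of $P[\xi\in\Lambda_t]$ over forms $\xi$ with exactly two nonzero coefficients. Say that child $j$ \emph{supplies} $i$ if $J_j=\{i\}$ and $x_i\circ G^{-1}\in\Lambda_t^{(j)}$. This has probability $p_i\le\eta\beta_t$.

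With probability at least $1-6d\eta^2\alpha_t$, no child has both $\Lambda_t^{(j)}\ne0$ and $|J_j|\ge2$. In that case $\Lambda_{t+1}$ is spanned by the supplied coordinates. A child supplies at most one coordinate, so two given coordinates $i\ne l$ are both supplied with probability
\[
1-(1-p_i)^d-(1-p_l)^d+(1-p_i-p_l)^d
\le\big(1-(1-\eta\beta_t)^d\big)^2\le\frac{d^2\eta\beta_t}{2d-1}.
\]
The first step uses $1-p_i-p_l\le(1-p_i)(1-p_l)$. The second is Cauchy--Schwarz for $\int_0^{\eta\beta_t}d(1-u)^{d-1}\,\mathrm du$. Inserting the numbers gives
\[
\alpha_{t+1}\le0.002\,\alpha_t+6.4\,\beta_t,\qquad
\beta_{t+1}\le0.002\,\alpha_t+0.81\,\beta_t .
\]
So each step multiplies $\alpha_t+100\beta_t$ by at most $0.9$, and $\alpha_t\le101\cdot0.9^t$.

\emph{Conclusion.} Let a uniform bit $U$ choose between any two assignments of words to the nodes of depth $2$. By the claim, applied to all blocks of these words,
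\[
I(U;\text{leaves})\le d^2k\,\alpha_{h-2}=o(1),
\]
since $0.9\,d^{0.01}<1$. By Pinsker's inequality, the leaf data of the $d^2$ subtrees are within $o(1)$ in total variation of being i.i.d.

Now take the instance $I(1,2)$. If the subtrees were i.i.d., the unlabeled ones would be exchangeable, and the label of a random unlabeled word would be uniform given the input. So every algorithm succeeds with probability at most $1/d+o(1)$. All labels are well represented, so the same bound applies to recovering $T$.
\end{proof}

\section{The limits of local and shallow algorithms: proofs}
Throughout this section the model is IIDM.

\subsection{Local algorithms}
\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $w$ be the leaf to be labeled and $u$ its ancestor of depth $h_1$. No leaf below $u$ is in $S$. Hence, given the instance, $w$, $R(u)$ and the labeled data, each value of $R(w)$ has probability at most $(\lam^t+1/q)^k=(1+q\lam^t)^kq^{-k}$. The success probability is therefore at most $(1+q\lam^t)^k$ times what it would be if $R(w)$ were an independent uniform word. In that case it would be $1/M$, because every label has the same number of unlabeled leaves.
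\end{proof}

\subsection{Count reconstruction}
\begin{lemma}\label{lem:sum}
Take $k=1$ and a tree of height $t\ge1$ with $N=d^t$ leaves. For each leaf $v$ let $\phi_v:[q]\to\{0,1\}^D$ be an arbitrary map. Let $Z_a$ denote the sum $\sum_v\phi_v(X_v)$ when the root letter is $a$. Then for all $a\ne b$,
\[
\TV(Z_a,Z_b)\le\frac{\lam^t}{1-\lam}\sqrt{qDN\ln(N+1)} .
\]
\end{lemma}

\begin{proof}
Let $U_v$ be independent uniform letters. For a set $B$ of leaves put
\[
W_B=\sum_{v\in B}\phi_v(U_v),\qquad
\Delta_v=\phi_v(b)-\phi_v(a),\qquad
\delta_v(B)=\TV\big(W_{B\setminus v},\,W_{B\setminus v}+\Delta_v\big).
\]
For $v\in B$, let $\nu_c$ be the law of $W_B$ given $U_v=c$, and let $\nu$ be its unconditional law. Then $\delta_v(B)=\TV(\nu_a,\nu_b)$, and Pinsker's inequality gives
\[
I(U_v;W_B)=\frac1q\sum_c\KL(\nu_c\|\nu)
\ge\frac2q\big(\TV(\nu_a,\nu)^2+\TV(\nu_b,\nu)^2\big)\ge\frac{\delta_v(B)^2}q .
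\]
The $U_v$ are independent and $W_B$ takes at most $(N+1)^D$ values. So $\sum_{v\in B}I(U_v;W_B)\le H(W_B)\le D\ln(N+1)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:entropy}
\sum_{v\in B}\delta_v(B)\le\sqrt{qDN\ln(N+1)}\qquad\text{for every }B.
\end{equation}

Call an edge \emph{open} if it copies its letter. Let $K$ be the set of leaves joined to the root by open edges. Let $F$ be the set of leaves whose last edge is not open, and use $U_v$ as the fresh letter at $v\in F$. The sets $K$ and $F$ are disjoint.

Condition on which edges are open and on the fresh letters at internal nodes. Then, for a constant vector $z$,
\[
Z_a=z+W_F,\qquad Z_b=z+W_F+\sum_{v\in K}\Delta_v .
\]
Add the shifts $\Delta_v$ one at a time. Total variation is invariant under translation, so the conditional distance is at most $\sum_{v\in K}\delta_v(F)$.

The number $\delta_v(F)$ depends only on the last edges of the leaves other than $v$. It is thus independent of the event $v\in K$, which has probability $\lam^t$. It is also independent of the event $v\in F$, which has probability $1-\lam$. Therefore
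\[
\TV(Z_a,Z_b)\le\E\sum_{v\in K}\delta_v(F)=\frac{\lam^t}{1-\lam}\,\E\sum_{v\in F}\delta_v(F),
\]
and~\eqref{eq:entropy} finishes the proof.
\end{proof}

\subsection{Shallow algorithms}
\begin{proof}[Proof of Theorem~\ref{thm:shallow}]
Consider the $A$-histogram of the leaves of a tree of height $t$. We first show that changing the root word moves its law by at most $\tau$.

Change one position $i$, and suppose it lies in $m_i$ of the sets $A_j$. Condition on all other positions throughout the tree; they are independent of position $i$. The counts for the sets that avoid $i$ are now fixed. The remaining counts together form a sum as in Lemma~\ref{lem:sum}, with $D\le m_iq^s$. Changing the positions one after another, and using $\sum_i\sqrt{m_i}\le\sum_im_i\le ms$, gives the bound $\tau$.

Now condition on $S$, on the leaf $w$ to be labeled, and on the words of all nodes that are not strictly below a chosen node of depth $h_1$. This fixes the unlabeled data. Let $H_j$ be the $A$-histogram of the labeled leaves below the $j$th node of depth $h_0$. The $H_j$ are independent of each other and of the uniform assignment of labels. Each is the sum of the histograms of two independent subtrees of height $t$, so $\TV(H_i,H_j)\le2\tau$.

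Let $w$ lie below the $i$th node, and let $r_j$ be the probability that the algorithm gives $w$ the label of the $j$th node. Exchanging $H_i$ and $H_j$ moves the law of $(H_1,\dots,H_M)$ by at most $4\tau$. It has the same effect on the input as exchanging the labels of the two nodes, so it turns $r_j$ into $r_i$. Hence $r_i\le r_j+4\tau$ for all $j$. Averaging over $j$ gives $r_i\le1/M+4\tau$.
\end{proof}

Both lower bound proofs still apply if all leaf words are passed through one fixed permutation of $[q]$, or through independent uniform permutations, since $\phi_v$ may depend on $v$. So the bounds also hold for every VRM whose permutations depend only on the level, and for the VRM with uniformly random permutations.

\end{document}
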